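# Scaling a Kubernetes Deployment under Topology-Spread Constraints is Polynomial for Two Keys and PSPACE-Complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topology-spread constraints tell the Kubernetes scheduler to balance the replicas of a workload over hosts, zones, and other domains. They never block the first replica, but together they can block a later one, even when resources are unlimited.

We study *replica-deployability*: given an empty cluster and one pod type, restricted only by node capacities and by spread constraints on its own replicas, can some sequence of deployments and deletions reach $m$ running replicas? We prove three results. First, for two topology keys with arbitrary skews and capacities, the largest reachable number of replicas satisfies a min–max formula and is computable in polynomial time. Second, if all skews are one and all keys but one are nested, the problem reduces to static flow conditions and is polynomial for every fixed number of keys. Third, for three keys the problem is PSPACE-complete, for every fixed skew with unit capacities and for skew one without capacities. As a consequence, in capacity-bounded clusters without affinity, where deploying one pod on a given node is known to be decidable in polynomial time, the same question for two pods is PSPACE-complete.

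## 1 Introduction

Kubernetes runs a replicated service as a *Deployment*, a group of identical pods called *replicas*. To make the service survive failures, its owner can declare *topology-spread constraints*. Each constraint names a *key*, such as the hostname or the zone, which divides the nodes into *domains*. The scheduler rejects a placement that would put a domain more than a given *skew* ahead of the least populated domain of the same key.

Giallorenzo, Mauro, and Zavattaro [1] formalize these rules and ask whether a pod can ever be deployed on a given node. They show that the question is polynomial without inter-pod affinity, and PSPACE-complete in two fragments with affinity. Spread constraints appear in their model but in neither lower bound. In their polynomial fragment these constraints are harmless, because one can empty the cluster before placing the target pod.

That argument covers one pod, and a Deployment needs many. Liu et al. [2, Case C3] describe a cluster with two nodes in one zone and a third node in another. A Deployment spread over hostnames and zones, both with skew one, obtains five replicas and fails to place the sixth. Would other placements, or some well-chosen deletions, have helped? In general, *how many replicas can a single Deployment ever obtain?* We show that the difficulty of this question is governed by the number of keys and by how they overlap.

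**Contributions.** In the semantics of [1], for one pod type and an initially empty cluster, we prove the following.

1. With two keys, the maximum number of replicas is given by a min–max formula and is computable in polynomial time, for arbitrary skews and capacities written in binary. Deletions matter: forbidding them makes the problem NP-hard (Section 4).
2. With skew one, a hierarchy of nested keys, and one further key, $m$ replicas are deployable exactly when every total up to $m$ admits a balanced placement. This is decidable in polynomial time if the number of keys is fixed or $m$ is unary (Section 5).
3. With three keys, replica-deployability is PSPACE-complete for every fixed skew. The reduction uses unit capacities, and needs no capacities for skew one. It also shows that co-occurrence of two pods is PSPACE-hard in the polynomial fragment of [1] (Section 6).

**Structure of the paper.** Section 2 recalls the scheduling rules and Section 3 defines the problem. Sections 4 and 5 treat the polynomial fragments, and Section 6 presents the lower bound. Section 7 discusses related work and concludes. The appendices contain the full proofs.

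## 2 Replica Spreading Made Formal

We specialize the model of [1] to a finite nonempty set $\mathcal N$ of nodes and one pod type without affinity or anti-affinity terms. Resource requests and static filters then amount to a *capacity* $c(n)\in\mathbb N\cup\{\infty\}$, the number of replicas that node $n$ can host. An instance is *capacity-free* if $c(n)=\infty$ for all $n$.

Each key $\tau$ partitions $\mathcal N$ into $N_\tau$ nonempty domains, and $D_\tau(n)$ is the domain containing $n$. The pod type has one spread constraint per key, with skew $k_\tau\ge1$. Each constraint selects the pod type itself, treats every node as eligible, and has the default minimum of one domain.

A *configuration* is a map $\sigma:\mathcal N\to\mathbb N$ with $\sigma\le c$. We write
$$\sigma(D)=\sum_{n\in D}\sigma(n),\qquad |\sigma|=\sigma(\mathcal N),\qquad \mathsf{gmin}_\sigma(\tau)=\min_{n\in\mathcal N}\sigma(D_\tau(n)).$$
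The transition rules of [1] become:

- **Deploy.** $\sigma\to\sigma+n$ if $\sigma(n)<c(n)$ and $\sigma(D_\tau(n))+1\le \mathsf{gmin}_\sigma(\tau)+k_\tau$ for every key $\tau$.
- **Delete.** $\sigma\to\sigma-n$ if $\sigma(n)>0$.

Skews are checked only at deployment, so deletions may leave a configuration unbalanced.

## 3 Replica-Deployability

**Definition 1 (Replica-deployability).** Let $\mathbf 0$ be the empty configuration. The *replica limit* of an instance is
$$R=\sup\{|\sigma| : \mathbf 0\to^*\sigma\}\in\mathbb N\cup\{\infty\}.$$
Given an instance and a number $m$, REPLICA-DEPLOYABILITY asks whether $R\ge m$.

Numbers are binary unless stated otherwise, and the number of domains of each key is part of the input. As in [1], the question is existential. If $R<m$, then no scoring rule and no eviction strategy can bring the Deployment to $m$ replicas.

An execution can be stopped when it first has $m$ replicas. A nondeterministic search therefore stores only $|\mathcal N|$ counters bounded by $m$, and Savitch's theorem [4] gives the following.

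**Proposition 2 (Polynomial space).** REPLICA-DEPLOYABILITY is in PSPACE.

## 4 A Polynomial Fragment with Two Keys

Consider two keys, with sets of domains $U$ and $V$ and skews $k_1$ and $k_2$. We view each node as an edge joining its two domains in a bipartite multigraph. For $\alpha,\beta\in\mathbb N$, let
$$\nu(\alpha,\beta)=\max\{|\rho| : \rho(u)\le\alpha\text{ for all }u\in U,\ \ \rho(v)\le\beta\text{ for all }v\in V\},$$
where $\rho$ ranges over all configurations, reachable or not. This is the value of a maximum flow.

**Definition 3 (Barrier).** A pair $(a,b)\in\mathbb N^2$ is a *barrier* if
$$\nu(a+1,\,b+k_2)<(a+1)\,|U|\qquad\text{and}\qquad\nu(a+k_1,\,b+1)<(b+1)\,|V|.$$

A barrier describes a circular wait. The minimum of the first key cannot exceed $a$ until that of the second has exceeded $b$, and conversely. Thus no execution gets beyond $\nu(a+k_1,b+k_2)$ replicas.

Barriers are the only obstruction. If one of the two inequalities fails, the corresponding minimum can be raised by moving replicas along alternating paths, and shortest paths make every such move legal. The minima may have to rise exponentially many times, so the algorithm locates the least barrier directly, by integer programming in two variables. Appendix A gives the proof.

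**Theorem 4 (Two keys).** For two keys with arbitrary skews and capacities,
$$R=\min\{\nu(a+k_1,\,b+k_2) : (a,b)\text{ is a barrier}\},$$
where $\min\varnothing=\infty$. This value is computable in polynomial time.

**Hosts and zones.** Take a capacity-free instance whose keys are the hostname and the zone, with zone sizes $w_1\le\dots\le w_q$. Then $\nu(\alpha,\beta)=\sum_i\min(\alpha w_i,\beta)$, and the barriers are the pairs with $(a+k_1)w_1\le b<(a+1)w_q-k_2$. If all zones have the same size, there is no barrier and $R=\infty$. Otherwise the least barrier has
$$a=\left\lfloor\frac{(k_1-1)w_1+k_2}{w_q-w_1}\right\rfloor,\qquad\text{and}\qquad R=\sum_i\min\bigl((a+k_1)w_i,\ (a+k_1)w_1+k_2\bigr).$$
For the cluster in the introduction, $R=5$. The sixth replica cannot be placed by any execution.

**The role of deletions.** Let all skews and capacities be one, and let $|U|=|V|=N$. For $0\le s\le N$, an execution with $N+s$ deployments and no deletions is precisely a perfect matching followed by a disjoint matching of size $s$. Deciding whether a bipartite graph has two such matchings is NP-complete [6]. Hence the deletion-free version of the two-key problem is NP-hard.

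For a concrete case, join the paths $u_1v_1u_2v_2u_3$ and $v_3u_4v_4u_5v_5$ by the edge $u_2v_4$. Without deletions, at most seven replicas fit: the unique perfect matching, followed for example by $u_2v_1$ and $u_4v_4$. Deleting $u_2v_4$ then admits both $u_2v_2$ and $u_5v_4$, which gives eight.

## 5 A Polynomial Fragment with Nested Keys

Keys $\tau_1,\dots,\tau_h$ form a *hierarchy* if every domain of $\tau_{i+1}$ lies inside a domain of $\tau_i$, as with regions, zones, and hosts. An instance is *almost nested* if all its keys, except possibly one, form a hierarchy. The remaining key is arbitrary. It might, for example, separate spot machines from on-demand ones.

Call a configuration *even* if any two domains of the same key have counts differing by at most one. When all skews are one, an execution is even whenever it reaches a new largest total, whatever deletions came before. Conversely, the even configurations of an almost nested instance are integral flows in a network, and a shortest augmenting path can be executed legally from its last node to its first. Appendix B proves both claims and derives the next two results.

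**Theorem 5 (Almost nested keys).** Consider an almost nested instance with all skews equal to one and arbitrary capacities.

1. $R\ge m$ if and only if, for every $T\le m$, some even configuration has $T$ replicas.
2. This is decidable in polynomial time if $m$ is unary or the number of keys is fixed.
3. If all keys form a hierarchy, every deletion-free execution from $\mathbf 0$ with fewer than $R$ replicas can be extended by a deployment.

**Corollary 6 (Unlimited scaling).** A capacity-free, almost nested instance with arbitrary skews has $R=\infty$ if and only if some probability distribution on $\mathcal N$ gives mass $1/N_\tau$ to every domain of every key $\tau$.

In such clusters, raising the skews never turns a finite limit into an infinite one. The corollary fails for three arbitrary keys. Take the nodes $000,011,101,110$, with one key per coordinate. The uniform distribution satisfies the condition, but any two nodes share a domain, so $R=1$ for skew one.

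## 6 PSPACE with Three Keys

A hardness proof must force a long history out of indistinguishable pods, although any execution may discard its work and restart. We use a source problem in which discarding work is always allowed.

**Climbing a formula.** Identify a truth assignment with its set of true variables. Let $\varphi$ be a CNF formula satisfied by $\varnothing$, in which no clause contains a variable together with its negation. A *climb* is a sequence of satisfying assignments that starts at $\varnothing$, and in which each step either adds one variable or removes any set of variables. CLIMBING asks whether some climb reaches an assignment containing a given variable $g$. It is PSPACE-hard, by a short reduction from black pebbling (Lemma 15).

**Encoding.** We use three keys $\mathsf A,\mathsf B,\mathsf C$ with a common skew $k$. A configuration is *$\tau$-full* if no domain of $\tau$ is empty. A domain can receive a $(k+1)$-st replica only when the configuration is full for its key. The encoding uses this test for $\mathsf A$ and for $\mathsf B$ in alternation.

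One group of replicas represents an assignment, and $\mathsf A$-fullness requires every variable to have a value. A second group represents a *certificate*, which selects a literal in every clause, and $\mathsf B$-fullness requires the certificate to be complete. Key $\mathsf C$ prevents the two groups from contradicting each other.

Each certificate node shares its $\mathsf A$-domain with $k$ *anchor* nodes, so building a certificate needs a complete assignment. Likewise, each node that makes a variable true shares its $\mathsf B$-domain with $k$ anchors, so setting a variable needs a complete certificate. Deleting an anchor does not evade these tests. Each anchor is alone in its domain of the other key, and must return before that key is full again.

Finally, reaching $m$ replicas forces $\mathsf C$-fullness, which in turn needs a certificate that selects $g$. Appendix C gives the construction and proves it correct.

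**Theorem 7 (Three keys).** For every fixed $k\ge1$, REPLICA-DEPLOYABILITY is PSPACE-complete for three keys of skew $k$, even with unit capacities and unary $m$. For $k=1$, it is also PSPACE-complete on capacity-free instances.

**Corollary 8 (The second pod).** For capacity-bounded instances in the sense of [1] with neither affinity nor anti-affinity, both of the following problems are PSPACE-complete:

1. Can two pods of a given type run together on a given node?
2. Can pods of two given types run together on a given node?

Hardness holds with three keys, skew one, and an initially empty cluster, using one and two pod types respectively.

## 7 Related Work and Conclusion

The closest work is that of Giallorenzo, Mauro, and Zavattaro [1]. We take from it the semantics and the idea of reducing from black pebbling [7]. Its lower bounds use affinity and an unbounded number of pod types, while ours uses one pod type and no affinity. It also discusses co-occurrence for its two hard fragments, and Corollary 8 shows that this problem is hard already in its polynomial fragment. By contrast, De Palma et al. [3] decide co-occurrence in linear time for the serverless scheduling language APP, which has no affinity, anti-affinity, or spread constraints. The Kivi model checker [2] finds conflicts between spread constraints by exploring small clusters. To our knowledge, the complexity of the replica limit has not been studied before.

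Our methods draw on combinatorial reconfiguration. Ito et al. [8] and Mühlenthaler [9] use alternating paths to reconfigure matchings and degree-constrained subgraphs in polynomial time. Our augmentation steps are of the same kind. In their problems the degree bounds are fixed, whereas here they move with the current minima, and barriers determine how far they can move. Representing two nested families of constraints by a flow network is classical; see Budish et al. [10]. CLIMBING is a variant of the connectivity problem for satisfying assignments of Gopalan et al. [11]. The hardness of the deletion-free problem is a direct reading of a theorem of Pálvölgyi [6].

**Conclusion.** Spread constraints alone make the history of a cluster computationally significant, even for a single Deployment. With two keys, the replica limit can be computed efficiently before the Deployment is launched. With three, the problem is as hard as the affinity fragments of [1]. We leave open the complexity for two independent hierarchies, and for almost nested instances with three or more keys and larger skews.

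## A Proofs for Two Keys

We use three standard facts on flows [12]: the max-flow min-cut theorem, the existence of an augmenting path for any feasible flow that is not maximum, and the existence of an integral flow whenever a fractional one exists with integral bounds and value.

By removing surplus replicas, the first barrier inequality is equivalent to:

> $(*)$ No configuration has at least $a+1$ replicas in every $u\in U$ and at most $b+k_2$ in every $v\in V$.

The second inequality has a symmetric reading.

**Lemma 9 (Barriers are never crossed).** If $(a,b)$ is a barrier, then $R\le\nu(a+k_1,b+k_2)$.

*Proof.* We show by induction that every reachable $\sigma$ has $\sigma(u)\le a+k_1$ and $\sigma(v)\le b+k_2$ for all $u,v$. Deletions preserve these bounds. If they hold, then by $(*)$ and its symmetric form the two global minima are at most $a$ and $b$. Hence deployments preserve them too. ∎

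Let $\mathsf{Box}(a,b)$ be the set of configurations with $a\le\sigma(u)\le a+k_1$ and $b\le\sigma(v)\le b+k_2$ for all $u,v$. If $\sigma\le\sigma'$ both lie in $\mathsf{Box}(a,b)$, so does every configuration between them. The missing replicas can then be deployed in any order, so $\sigma\to^*\sigma'$.

**Lemma 10 (Augmentation).** Let $\sigma\in\mathsf{Box}(a,b)$.

1. If the first barrier inequality fails, $\sigma$ reaches $\mathsf{Box}(a+1,b)$. If the second fails, $\sigma$ reaches $\mathsf{Box}(a,b+1)$.
2. $\sigma$ reaches a configuration with $\nu(a+k_1,b+k_2)$ replicas.

*Proof.* Form a digraph on the disjoint union of $U$ and $V$. A node $n$ with domains $u,v$ gives a *forward* arc $u\to v$ if $\sigma(n)<c(n)$, and a *backward* arc $v\to u$ if $\sigma(n)>0$. To *execute* a simple path, first delete one replica for each backward arc, then deploy one for each forward arc. The deletions take at most one replica from each domain. The whole operation leaves the counts of inner vertices unchanged.

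(1) By symmetry, assume that the first inequality fails. Take $\rho$ with $\rho(u)=a+1$ and $\rho(v)\le b+k_2$ for all $u,v$. Call $u$ a *source* if $\sigma(u)=a$. The *sinks* are the $u$ with $\sigma(u)\ge a+2$ and the $v$ with $\sigma(v)<b+k_2$.

Suppose that a source exists, and let $Q$ be the set of vertices reachable from sources. If $Q$ contained no sink, then
$$\sum_{u\in Q\cap U}(\rho-\sigma)(u)\;-\sum_{v\in Q\cap V}(\rho-\sigma)(v)\;>\;0 .$$
Consider the contribution of a node $n$ to the left side. If both or neither of its ends are in $Q$, it contributes $0$. If only its $U$-end is in $Q$, then $\sigma(n)=c(n)$ and it contributes $\rho(n)-c(n)\le0$. If only its $V$-end is in $Q$, then $\sigma(n)=0$ and it contributes $-\rho(n)\le0$. This is a contradiction.

So there is a path from a source to a sink. Take a shortest one. Its inner vertices are neither sources nor sinks, so their counts are $a+1$ in $U$ and $b+k_2$ in $V$. The deletions affect only inner vertices and a final vertex in $U$, and therefore stay within $\mathsf{Box}(a,b)$. The result of executing the path also lies in the box, so the deployments are legal. The result has one source fewer. Repeating until no source remains, we reach $\mathsf{Box}(a+1,b)$.

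(2) If $|\sigma|<\nu(a+k_1,b+k_2)$, there is an augmenting path from some $u$ with $\sigma(u)<a+k_1$ to some $v$ with $\sigma(v)<b+k_2$. On a shortest such path, all inner vertices are at their upper bounds. As before, executing it stays within the box, and it adds one replica. Repeat. ∎

**Lemma 11 (The least barrier).** In polynomial time, one can decide whether a barrier exists and, if so, compute a barrier that is componentwise below all others.

*Proof.* Statement $(*)$ remains true when $b$ decreases, and its symmetric form remains true when $a$ decreases. So the componentwise minimum of two barriers is a barrier. It suffices to minimize $a$ and $b$ separately.

For $0\le i\le|U|$ and $0\le j\le|V|$, let $\gamma_{ij}$ be the supremum of $|\rho|-i\alpha-j\beta$ over all real $\alpha,\beta\ge0$ and real $\rho$ with $0\le\rho\le c$, $\rho(u)\le\alpha$, and $\rho(v)\le\beta$. Linear programming computes $\gamma_{ij}\in\mathbb Q\cup\{\infty\}$ in polynomial time. We claim that
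$$\nu(\alpha,\beta)=\min_{i,j}\,(i\alpha+j\beta+\gamma_{ij})\qquad\text{for all }\alpha,\beta\in\mathbb N.$$
The inequality $\le$ holds by definition. For the converse, a minimum cut gives $S\subseteq U$ and $S'\subseteq V$ with $\nu(\alpha,\beta)=|S|\alpha+|S'|\beta+\gamma$, where $\gamma$ is the total capacity of the nodes with no end in $S\cup S'$. Every feasible real triple $(\alpha',\beta',\rho)$ satisfies $|\rho|\le|S|\alpha'+|S'|\beta'+\gamma$. Hence $\gamma_{|S|,|S'|}\le\gamma$, which proves the claim.

The set of barriers is thus the union, over the polynomially many tuples $(i,j,i',j')$ with finite $\gamma_{ij}$ and $\gamma_{i'j'}$, of the solution sets in $\mathbb N^2$ of
$$i(a+1)+j(b+k_2)+\gamma_{ij}<(a+1)|U|,\qquad i'(a+k_1)+j'(b+1)+\gamma_{i'j'}<(b+1)|V|.$$
After clearing denominators, each system is an integer program in two variables. Integer programs with a fixed number of variables can be optimized in polynomial time [5]. ∎

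*Proof of Theorem 4.* Start from $\mathbf 0\in\mathsf{Box}(0,0)$ and apply Lemma 10(1) while the current pair $(a,b)$ is not a barrier. If this never stops, then $a+b$ grows without bound, so $R=\infty$, and by Lemma 9 no barrier exists. Otherwise it stops at a barrier, and Lemma 10(2) gives $R\ge\nu(a+k_1,b+k_2)$. Together with Lemma 9, this proves the formula. Since $\nu$ is monotone, the minimum is attained at the least barrier. Lemma 11 and one maximum-flow computation then give $R$. ∎

## B Proofs for Nested Keys

In Lemmas 12 and 13 all skews are one. A deployment that respects capacity is then legal exactly when, for every key, the node lies in a least populated domain.

**Lemma 12 (Records are even).** For arbitrary keys, the first configuration $\sigma$ with $T$ replicas in an execution from $\mathbf 0$ is even.

*Proof.* Assume $T\ge1$, fix a key $\tau$, and let $q=\lfloor(T-1)/N_\tau\rfloor$. Every earlier configuration has global minimum at most $q$. Hence every domain has at most $q+1$ replicas in $\sigma$.

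For the lower bound, let $\Phi(\rho)=\sum_D\max(q,\rho(D))$, summed over the domains of $\tau$. Initially $\Phi=qN_\tau\le T-1$. A step increases $\Phi$ only if it deploys into a domain that has at least $q$ replicas. That domain is least populated, so all domains have at least $q$ replicas, and $\Phi(\rho)=|\rho|$ after the step. It follows that $\Phi\le T-1$ before $\sigma$ is reached. Since $\Phi(\sigma)\ge T$, the last step increases $\Phi$. So every domain has at least $q$ replicas in $\sigma$. ∎

Let the keys be a hierarchy $\tau_1,\dots,\tau_h$ and a key $\theta$. A key with one domain imposes no restriction, so we may assume that $h\ge1$ and that $\theta$ is present. For a total $T$, put $\mu_\tau=\lfloor T/N_\tau\rfloor$. Define a network $H_T$ with the following arcs.

- A tree rooted at the source has one vertex per domain of each $\tau_i$, and its arcs lead from parents to children. The arc entering a domain of $\tau_i$ has bounds $[\mu_{\tau_i},\mu_{\tau_i}+1]$.
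- Each node $n$ gives an arc from $D_{\tau_h}(n)$ to $D_\theta(n)$ with bounds $[0,c(n)]$.
- Each domain of $\theta$ has an arc to the sink with bounds $[\mu_\theta,\mu_\theta+1]$.

Every feasible integral flow in $H_T$ is an even configuration. Conversely, every even configuration with $T$ or $T+1$ replicas is such a flow. Call a domain of $\tau$ *low* if its count is $\mu_\tau$, and *high* if its count is $\mu_\tau+1$.

**Lemma 13 (One more replica).** Let $\sigma$ be even with $T$ replicas. If some even configuration has $T+1$ replicas, then $\sigma$ reaches one. If $\theta$ has only one domain, a single deployment suffices.

*Proof.* The flow $\sigma$ is not maximum in $H_T$. Take a shortest augmenting path. Its node arcs are $n_0,n'_1,n_1,\dots,n'_r,n_r$, where each $n_i$ is traversed forward and each $n'_i$ backward. Put $v_i=D_\theta(n_i)$, so that $n'_i\in v_{i-1}$. The $v_i$ are distinct, and in $\sigma$ the following hold.

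- (a) $v_r$ is low. The domains $v_0,\dots,v_{r-1}$ are high, since otherwise the path could reach the sink earlier.
- (b) Between $n'_i$ and $n_i$, the path follows the tree. So the hierarchy domains containing $n'_i$ but not $n_i$ are high, and those containing $n_i$ but not $n'_i$ are low.
- (c) All hierarchy domains containing $n_0$ are low.

For $i=r,r-1,\dots,1$, perform *stage $i$*: delete a replica from $n'_i$, then deploy one on $n_i$. Within the hierarchy, stage $i$ changes only the domains listed in (b). The tree segments of the path are arc-disjoint, so (b) still holds for $i$ when stage $i$ starts, and (c) holds after all stages.

We show by induction that, when stage $i$ starts, the flow is feasible, $v_i$ is low, and $v_0,\dots,v_{i-1}$ are high. Consider any key $\tau$ just after the deletion. If $n'_i$ and $n_i$ share their $\tau$-domain, its count is now at most $\mu_\tau$, while all others are at least $\mu_\tau$. Otherwise the deletion came from a high domain, and the domain of $n_i$ is low. In both cases $n_i$ lies in a least populated domain. It also has spare capacity, so the deployment is legal. Afterwards the flow is feasible and $v_{i-1}$ is low, as required.

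At the end all domains of $n_0$ are low, and we deploy on $n_0$. If $\theta$ has one domain, then $r=0$ and this is the only step. ∎

**Lemma 14 (Few totals suffice).** Let $\Lambda=\prod_\tau N_\tau$. If even configurations exist for all totals $T\le m$ with $T<\Lambda$ or $T>m-\Lambda$, then they exist for all $T\le m$.

*Proof.* Fix $0\le s<\Lambda$ and write $T=s+j\Lambda$. The bounds of $H_T$ and the required flow value $T$ are affine in $j$. By convexity, the $j$ that admit a fractional flow form an interval. The hypothesis covers the smallest and the largest $j$ with $0\le T\le m$, and flow integrality covers the rest. ∎

*Proof of Theorem 5.* Lemmas 12 and 13 give (1). Each total is tested by one flow computation, which settles unary $m$. For a fixed number of keys, $\Lambda$ is polynomial in $|\mathcal N|$, and Lemma 14 leaves at most $2\Lambda$ tests. This gives (2). For (3), deployments preserve evenness, so (1) and the last claim of Lemma 13 apply. ∎

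*Proof of Corollary 6.* If $p$ is such a distribution, then $Tp$ is a fractional flow of value $T$ in $H_T$ for every $T$. By Theorem 5, $R=\infty$ for skew one, and larger skews only permit more steps.

Conversely, suppose $R=\infty$. For each $T$, let $\sigma_T$ be the first configuration with $T$ replicas in some execution. Earlier global minima are below $T/N_\tau$, so $\sigma_T(D)\le T/N_\tau+k_\tau$ for each domain $D$ of $\tau$. Any limit point $p$ of $\sigma_T/T$ satisfies $p(D)\le1/N_\tau$. These $N_\tau$ masses sum to one, so all equal $1/N_\tau$. ∎

## C The Encoding with Three Keys

In *bounded black pebbling*, we are given a DAG with vertex set $W$, a target $z\in W$, and a bound $P\le|W|$. The game starts with no pebbles. A move removes a pebble, or places one on an unpebbled vertex whose predecessors are all pebbled. Deciding whether $z$ can be pebbled with at most $P$ pebbles present at any time is PSPACE-complete [7].

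**Lemma 15.** CLIMBING is PSPACE-hard.

*Proof.* Use variables $p_v,q_v,r_v,s_{v,j}$ for $v\in W$ and $1\le j\le P$, and set $g=p_z$. The clauses are:

- $q_v\Rightarrow p_u$ for each predecessor $u$ of $v$;
- $p_v\Rightarrow q_v\vee r_v$ and $r_v\Rightarrow p_v$;
- $p_v\Rightarrow\bigvee_j s_{v,j}$, and $\neg s_{v,j}\vee\neg s_{w,j}$ for $v\ne w$.

The empty assignment satisfies them.

Given a climb, regard $v$ as pebbled when $p_v$ is true. The last group of clauses allows at most $P$ pebbles. When a step adds $p_v$, the variable $r_v$ is false before the step, and hence after it. So $q_v$ is true and all predecessors of $v$ are pebbled. Thus the climb projects to a legal play.

Conversely, represent a position by making $p_v,r_v,s_{v,j(v)}$ true for each pebbled $v$, with distinct indices $j(v)$. To remove a pebble, remove its three variables at once. To pebble $v$, choose an unused index $j$, add $s_{v,j},q_v,p_v,r_v$ in this order, and remove $q_v$. Every intermediate assignment satisfies the clauses. ∎

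**The encoding function.** Fix $k\ge1$ and an instance $(\varphi,g)$. Let $\varphi^+$ be $\varphi$ with a new unit clause $\kappa_\star=(g)$. Number the occurrences of each literal $\ell$ in $\varphi^+$ as $(\ell,1),\dots,(\ell,d_\ell)$. Let $\kappa(o)$ be the clause of occurrence $o$, and let $o_\star$ be the occurrence in $\kappa_\star$.

We specify a node by naming its domains for $\mathsf A$, $\mathsf B$, and $\mathsf C$. The symbol $*$ denotes a *private* domain, which contains no other node. For each variable $x$ and each occurrence $o=(\ell,j)$, the *working nodes* are:

| Node | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ |
|---|---|---|---|
| $\mathrm{True}_x$ | $\mathit{var}_x$ | $\mathit{true}_x$ | $\lambda_{\neg x,1}$ |
| $\mathrm{False}_x$ | $\mathit{var}_x$ | $\mathit{false}_x$ | $\lambda_{x,1}$ |
| $\mathrm{Spare}_x$ | $\mathit{spare}_x$ | $\mathit{false}_x$ | $*$ |
| $\mathrm{On}_o$ | $\mathit{on}_o$ | $\mathit{occ}_o$ | $\lambda_{\ell,j}$ |
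| $\mathrm{Off}_o$ | $\mathit{off}_o$ | $\mathit{occ}_o$ | $\lambda_{\ell,j+1}$ |
| $\mathrm{Use}_o$ for $o\ne o_\star$ | $\mathit{off}_o$ | $\mathit{cl}_{\kappa(o)}$ | $\lambda'_o$ |
| $\mathrm{Use}_{o_\star}$ | $\mathit{off}_{o_\star}$ | $\mathit{cl}_{\kappa_\star}$ | $*$ |

We say that $\mathrm{False}_x$ *refutes* $x$ and that $\mathrm{True}_x$ *refutes* $\neg x$. Thus the node refuting $\ell$ lies in $\lambda_{\ell,1}$.

The domains $\mathit{spare}_x,\mathit{on}_o,\mathit{off}_o$ are the *$\mathsf A$-gates*. The domains $\mathit{true}_x$ and $\mathit{cl}_{\kappa_\star}$ are the *$\mathsf B$-gates*. The domains $\lambda_{\ell,j}$ and $\lambda'_o$ are the *locks*. The *support nodes* are:

- $k$ *anchors* $(D,*,*)$ for each $\mathsf A$-gate $D$;
- $k$ *anchors* $(*,D,*)$ for each $\mathsf B$-gate $D$;
- $k-1$ *ballast* nodes $(*,*,\lambda)$ and one *base* $(a_\lambda,b_\lambda,*)$ for each lock $\lambda$;
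- one node $n_\star=(*,*,*)$.

In addition, each lock $\lambda$ has a *filler* node $(a_\lambda,b_\lambda,\lambda)$. All capacities are one, all skews are $k$, and
$$m=k\cdot(\text{number of locks})+(\text{number of private }\mathsf C\text{-domains}).$$
For fixed $k$, the instance is computable in polynomial time, with $m$ in unary.

**Lemma 16 (Completeness).** If some climb reaches an assignment containing $g$, then some reachable configuration has $m$ replicas and is full for all three keys.

*Proof.* A deployment on an empty node is legal if, for each key, the resulting count of its domain is at most $k$, or is $k+1$ and the configuration is already full for that key. All deployments below are of this kind.

The *stable configuration* of an assignment $\beta$ occupies all support nodes, the nodes $\mathrm{True}_x$ and $\mathrm{Spare}_x$ for $x\in\beta$, and the nodes $\mathrm{False}_x$ for $x\notin\beta$. It is $\mathsf A$-full. Its only empty $\mathsf B$-domains are the $\mathit{occ}_o$ and the $\mathit{cl}_\kappa$ with $\kappa\ne\kappa_\star$. For $\beta=\varnothing$ all its counts are at most $k$, so it is reachable from $\mathbf 0$.

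Let $L$ be a set of literals that are true under $\beta$ and meet every clause of $\varphi$. Define a set $K_L$ of nodes consisting of:

- $\mathrm{On}_o$ for each occurrence $o$ of a literal in $L$;
- $\mathrm{Off}_o$ for every other occurrence $o$;
- for each clause of $\varphi$, one node $\mathrm{Use}_o$ of that clause whose literal is in $L$.

Starting from the stable configuration of $\beta$, we can deploy all of $K_L$. Each $\mathsf A$-gate reaches at most $k+1$, and each affected $\mathsf B$-domain reaches $1$. Each lock ends with at most one occupied working node, and so with count at most $k$. Indeed, $\mathrm{On}_{(\ell,1)}$ is chosen only if $\ell$ is true, and $\mathrm{Off}_{(\ell,j)}$ and $\mathrm{On}_{(\ell,j+1)}$ are never both chosen. The result is $\mathsf A$-full and $\mathsf B$-full.

We now follow the climb through stable configurations.

*Removing variables.* For each removed $x$, delete the replicas on $\mathrm{True}_x$ and $\mathrm{Spare}_x$, and deploy on $\mathrm{False}_x$. Its three counts become $1,1,k$.

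*Adding a variable $x$.* Let $L$ be the set of literals true under both $\beta$ and $\beta\cup\{x\}$. It meets every clause, because both assignments satisfy $\varphi$ and no clause contains both $x$ and $\neg x$. Deploy $K_L$, and then $\mathrm{Spare}_x$, whose counts become $k+1,2,1$. Delete $\mathrm{False}_x$, which preserves $\mathsf B$-fullness. Deploy $\mathrm{True}_x$, whose counts become $1,k+1,k$ since $\neg x\notin L$. Finally, delete $K_L$.

Once $g\in\beta$, deploy $K_L$ for the set $L$ of all true literals. Then deploy $\mathrm{Use}_{o_\star}$, whose counts become $k+1,k+1,1$ since $\mathrm{Off}_{o_\star}\notin K_L$. Deploy all missing spares. For each lock with only $k-1$ replicas, deploy its filler, whose counts become $2,2,k$. Now every lock has $k$ replicas and every private $\mathsf C$-domain has one. ∎

For soundness, fix an execution $\mathbf 0=\sigma_0\to\dots\to\sigma_e$ in which $\sigma_e$ is the first $\mathsf C$-full configuration. Its configurations have three properties.

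- **(P1)** Every $\mathsf C$-domain has at most $k$ replicas, because the global minimum of $\mathsf C$ is zero before each step. Every other domain has at most $k+1$, because the private domains of $n_\star$ keep the other two minima at most one.
- **(P2)** In an $\mathsf A$-full or $\mathsf B$-full configuration, all ballast nodes are occupied. By (P1), each lock then has at most one occupied working node.
- **(P3)** In an $\mathsf A$-full configuration, all anchors of $\mathsf B$-gates are occupied. In a $\mathsf B$-full configuration, all anchors of $\mathsf A$-gates are occupied.

**Lemma 17 (Rewinding).** Let $\tau\in\{\mathsf A,\mathsf B\}$, and let $\mathcal D$ be a nonempty family of $\tau$-domains, each with $k+1$ replicas in $\sigma_i$. Then there is $j\le i$ such that:

1. $\sigma_j$ results from a deployment into a domain of $\mathcal D$;
2. every node of $\bigcup\mathcal D$ occupied in $\sigma_i$ is occupied in $\sigma_j$;
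3. $\sigma_j$ is $\tau$-full.

*Proof.* Take the largest $j\le i$ satisfying (1). From $\sigma_j$ to $\sigma_i$, the domains of $\mathcal D$ only lose replicas, which gives (2). The receiving domain therefore has $k+1$ replicas in $\sigma_j$. Legality of that deployment requires $\mathsf{gmin}_{\sigma_{j-1}}(\tau)\ge1$, which gives (3). ∎

A *certificate* is a set $K$ of On, Off, and Use nodes that contains $\mathrm{On}_o$ or $\mathrm{Off}_o$ for every $o$, contains a Use node for every clause of $\varphi$, and never contains both $\mathrm{Off}_o$ and $\mathrm{Use}_o$. Let $L(K)$ be the set of literals of its Use nodes. This set meets every clause of $\varphi$. A configuration *contains* $K$ if all nodes of $K$ are occupied.

**Lemma 18 (Certificates).**

1. If $\sigma_i$ is $\mathsf B$-full, its occupied On, Off, and Use nodes form a certificate. Each of these nodes lies in an $\mathsf A$-gate with $k+1$ replicas.
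2. If $\sigma_i$ is $\mathsf A$-full or $\mathsf B$-full and contains a certificate $K$, then no occupied node refutes a literal of $L(K)$.

*Proof.* (1) All domains $\mathit{occ}_o$ and $\mathit{cl}_\kappa$ are nonempty, which gives the first two conditions of a certificate. By (P3) and (P1), each $\mathsf A$-gate has $k$ occupied anchors and at most one further replica. This gives the remaining claims.

(2) Let $\mathrm{Use}_{(\ell,j)}\in K$. Then $\mathrm{Off}_{(\ell,j)}\notin K$, so $\mathrm{On}_{(\ell,j)}\in K$. If $j>1$, applying (P2) to $\lambda_{\ell,j}$ excludes $\mathrm{Off}_{(\ell,j-1)}$, so $\mathrm{On}_{(\ell,j-1)}\in K$. By descent, $\mathrm{On}_{(\ell,1)}\in K$. Applying (P2) to $\lambda_{\ell,1}$ excludes the node refuting $\ell$. ∎

Let $\beta_i$ be the set of variables $x$ for which $\mathrm{True}_x$ is occupied in $\sigma_i$.

**Lemma 19 (Projection to a climb).** If $\sigma_i$ is $\mathsf A$-full and contains a certificate $K$, then $\beta_i$ makes all of $L(K)$ true, and some climb reaches $\beta_i$.

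*Proof.* By $\mathsf A$-fullness, $\mathrm{False}_x$ is occupied for each $x\notin\beta_i$. So every literal that is false under $\beta_i$ is refuted by an occupied node, and Lemma 18(2) gives the first claim. In particular, $\beta_i$ satisfies $\varphi$.

We prove the second claim by strong induction on $i$. It is trivial if $\beta_i=\varnothing$. Otherwise, by (P3), the gates $\mathit{true}_x$ with $x\in\beta_i$ each have $k+1$ replicas. Rewinding them gives $j\le i$ such that $\sigma_j$ is $\mathsf B$-full and $\beta_i\subseteq\beta_j$.

Let $K'$ be the certificate of $\sigma_j$ from Lemma 18(1). Rewinding the $\mathsf A$-gates of its nodes gives $j'\le j$ such that $\sigma_{j'}$ is $\mathsf A$-full and contains $K'$. Step $j'$ deploys into an $\mathsf A$-gate. Step $j$ deploys on a True node or on an anchor of a $\mathsf B$-gate, and neither lies in an $\mathsf A$-gate. Hence $j'<j\le i$. By induction, some climb reaches $\beta_{j'}$, and $\beta_{j'}$ makes all of $L(K')$ true.

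By Lemma 18(2) applied to $\sigma_j$, the set $L(K')$ contains no literal $\neg x$ with $x\in\beta_i$. We can therefore add the variables of $\beta_i\setminus\beta_{j'}$ one at a time, keeping $L(K')$ true and hence $\varphi$ satisfied. This extends the climb to $\beta_{j'}\cup\beta_i$. One removal step then reaches the satisfying assignment $\beta_i$. ∎

**Corollary 20 (Soundness).** If a $\mathsf C$-full configuration is reachable, then some climb reaches an assignment containing $g$.

*Proof.* The node $\mathrm{Use}_{o_\star}$ and the $k$ anchors of $\mathit{cl}_{\kappa_\star}$ have private $\mathsf C$-domains, so all are occupied in $\sigma_e$. Rewinding this gate gives a $\mathsf B$-full configuration whose certificate $K$ contains $\mathrm{Use}_{o_\star}$. Thus $g\in L(K)$. Rewinding the $\mathsf A$-gates of $K$ gives an $\mathsf A$-full configuration that contains $K$, and Lemma 19 applies. ∎

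*Proof of Theorem 7.* Membership is Proposition 2. If $(\varphi,g)$ is a positive instance, then $R\ge m$ by Lemma 16.

Conversely, consider an execution that is never $\mathsf C$-full. In each of its configurations, every lock has at most $k$ replicas, every private $\mathsf C$-domain has at most one, and some $\mathsf C$-domain is empty. The total thus stays below $m$. So $R\ge m$ implies that a $\mathsf C$-full configuration is reachable, and Corollary 20 shows that the instance is positive. Lemma 15 gives hardness.

For $k=1$, replace the unit capacities by arbitrary positive or infinite ones. Up to and including the first $\mathsf C$-full configuration, key $\mathsf C$ alone keeps every node at one replica or fewer. The whole argument therefore applies unchanged. ∎

*Proof of Corollary 8.* Capacity-bounded configurations have polynomial size, so both problems are in PSPACE, as in [1].

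For hardness, take $k=1$ and give every node capacity two. The three domains of $n_\star$ are private, so it accepts a second replica exactly when the configuration is full for all three keys. By Lemma 16 and Corollary 20, such a configuration is reachable if and only if $(\varphi,g)$ is positive. This proves hardness of the first problem.

For the second, use two pod types with identical labels, requests, and constraints. The scheduler then treats them as one type. Any execution that puts two replicas on $n_\star$ can use the second type for its last deployment there, and the converse is immediate. ∎
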